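\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setenumerate{label={{\normalfont({\roman*})}},leftmargin=8mm,itemsep=3pt,topsep=3pt}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\wid}{\mathrm{wd}}
\newcommand{\calG}{\mathcal G}
\newcommand{\calT}{\mathcal T}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title[Iterated $k$-products]{Iterated $k$-products, $2$-level polytopes,\\ and the limits of unique factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aprile, Conforti, Faenza, Fiorini, Huynh and Macchia gave, for each fixed $k$, a polynomial time algorithm that splits a slack matrix as a $k$-product, that is, splits a polytope as a simplicial glued product of order $k$. They also proved that factorization under $1$-products is unique. We study what happens when products of order at most $k$ are used repeatedly.

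For $k\leq 2$, the irreducible factors are unique, apart from segments. For every $k\geq 3$ this fails as badly as possible: a $2$-level polytope of arbitrarily large dimension $d$ can factor into simplices of dimension $O(k)$, and also have an irreducible factor of dimension $d-1$.

Our main result is that, for every fixed $k\geq 4$ and $0<\varepsilon<1/2$, it is NP-hard to distinguish the following two cases, given the slack matrix of a $d$-dimensional $2$-level polytope. Either products of order at most $4$ break the polytope into factors of dimension at most $d^{\varepsilon}$, or every sequence of products of order at most $k$ leaves a factor of dimension at least $d-d^{\varepsilon}$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A decomposition algorithm is rarely run only once. Having split an object in two, one splits the parts, and goes on until nothing can be split. For integers, or for graphs and their clique cut-sets, the choices made along the way have essentially no effect on the outcome. In this paper we ask whether the same is true for polytopes and their slack matrices.

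We write $[n]:=\{1,\dots,n\}$, and we do not distinguish between affinely isomorphic polytopes. A \emph{facet function} of a polytope $P$ is a nonnegative affine function on $P$ whose zero set is a facet. Evaluating one facet function per facet at all the vertices gives a \emph{non-redundant slack matrix} of $P$. If this matrix can be chosen $0/1$, then $P$ is \emph{$2$-level}.

A \emph{labelling of order $k$} of $P$ is an affine map $z=(z_0,\dots,z_{k-1}):P\to\R^k$ that maps the vertex set $V(P)$ onto the set of the $k$ standard unit vectors. Given polytopes $P_1,P_2$ with labellings of order $k$, both denoted by $z$, their \emph{glued product} is
\[
P_1\times_z P_2:=\conv\{(v_1,v_2)\in V(P_1)\times V(P_2) \mid z(v_1)=z(v_2)\}.
\]
The product is \emph{simplicial} if the \emph{special functions} $z_1,\dots,z_{k-1}$ are facet functions of both $P_1$ and $P_2$. Nothing is asked of $z_0$. It is \emph{proper} if both factors have smaller dimension than the product. For example, the glued product of order $1$ is the Cartesian product, and the pyramid over a square is a proper simplicial glued product of order $2$ of two triangles.

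Glued products go back to Margot~\cite{Mar}; see also~\cite{KKT} and, in algebraic language,~\cite{Sul}. Aprile, Conforti, Faenza, Fiorini, Huynh and Macchia~\cite{ACFFHM} showed that simplicial glued products of order $k$ correspond to an operation on slack matrices, the \emph{$k$-product}. For fixed $k$, they find such a product in polynomial time from a slack matrix of $P$, together with slack matrices of the factors \cite[Theorem~2]{ACFFHM}. The purpose is to reduce questions about slack matrices to indecomposable instances. We investigate which instances one ends up with.

A \emph{$k$-factorization} of $P$ is a binary tree of polytopes with root $P$, in which each internal node is a proper simplicial glued product of order at most $k$ of its two children. A polytope is \emph{$k$-irreducible} if it is not such a product, and a $k$-factorization is \emph{complete} if its leaves are $k$-irreducible. The \emph{width} of a factorization is the largest dimension of a leaf. We let $\wid_k(P)$ be the minimum width of a $k$-factorization of $P$.

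For $k=1$, the leaves of a complete factorization are unique \cite[Lemma~17]{ACFFHM}. Our first two results show that this extends by exactly one step.

\begin{thm}\label{thm:unique}
Let $k\leq 2$. All complete $k$-factorizations of a polytope $P$ have the same leaves of dimension at least $2$, counted with multiplicity. In particular, they all have width $\wid_k(P)$.
\end{thm}

\begin{thm}\label{thm:example}
For every $k\geq 3$ and infinitely many $d$, there is a $d$-dimensional $2$-level polytope with two complete $k$-factorizations as follows. The leaves of the first are simplices of dimension at most $3k-4$. The leaves of the second are a tetrahedron and a polytope of dimension $d-1$.
\end{thm}

Hence, for $k\geq 3$, one has to choose the products with care. Each product can be found in polynomial time, so one may hope that a good sequence of products can be found as well. Our main result rules this out for $k\geq 4$, unless $\mathrm{P}=\mathrm{NP}$.

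\begin{thm}\label{thm:main}
Fix $k\geq 4$ and $0<\varepsilon<1/2$. Given the non-redundant $0/1$ slack matrix of a $d$-dimensional $2$-level polytope $P$, it is NP-hard to distinguish between
\[
\wid_4(P)\leq d^{\varepsilon}\qquad\text{and}\qquad \wid_k(P)\geq d-d^{\varepsilon}.
\]
\end{thm}

We make three comments. First, not decomposing at all approximates $\wid_k(P)$ within a factor $d$, and Theorem~\ref{thm:main} shows that the exponent of $d$ cannot be lowered. Second, the two cases involve different orders. Thus products of any fixed order do not help to recover efficiently what $4$-products can achieve. Third, our factorizations are factorizations of polytopes: the special rows must define facets of the factor being split. This is what one obtains by iterating the algorithm of \cite[Theorem~2]{ACFFHM}, which begins by discarding redundant rows.

In \cite[Theorem~4]{ACFFHM}, repeated $1$- and $2$-products are used to recognize the slack matrices of $2$-level matroid base polytopes. One decomposes as far as possible and checks that the leaves are basic. For $4$-products, no such scheme can work in general, even with very simple basic polytopes. For $N\geq 3$, define the \emph{assignment polytope}
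\[
Q_N:=\Big\{(x,y)\in\R^N_+\times\R^N_+ \Bigm| \sum_i x_i=\sum_i y_i=1,\ x_i+y_i\leq 1\ \forall i\in[N]\Big\}.
\]

\begin{cor}\label{cor:class}
Fix $k\geq 4$. Given the $0/1$ slack matrix of a $2$-level polytope, it is NP-hard to decide whether the polytope has a $k$-factorization whose leaves are simplices and assignment polytopes.
\end{cor}

These results contrast with what is known for related operations. For stable set polytopes, $k$-products correspond to clique cut-sets \cite[Section~5]{ACFFHM}. There the decomposition can be computed efficiently~\cite{Tar}, and its pieces are unique up to superfluous ones~\cite{Die,Lei}. Uniqueness theorems also hold for $2$-sums of matroids~\cite{CE} and for several products of abstract polytopes~\cite{GH}. Minkowski decomposition of lattice polygons is NP-hard~\cite{GL}, but the difficulty there lies in a single step, whereas here every single step is easy. We leave open the complexity of computing $\wid_3$.

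\smallskip

\noindent{\bfseries Paper Outline.}
Section~\ref{sec:def} collects the facts on glued products that we need. Theorems~\ref{thm:unique} and~\ref{thm:example} are proved in Section~\ref{sec:unique}. Section~\ref{sec:hard} contains the reduction that gives Theorem~\ref{thm:main} and Corollary~\ref{cor:class}.

\section{Glued products, facets, and flow polytopes}\label{sec:def}

Let $L(P)$ be the vector space of affine functions on $P$. If $P=P_1\times_z P_2$, then $P$ projects onto $P_i$, so we may view $L_i:=L(P_i)$ as a subspace of $L(P)$. We let $A$ be the span of $z_0,\dots,z_{k-1}$. The vertices with $z_j=1$ form \emph{class $j$}. Thus $A$ consists of the functions that are constant on each class. The next lemma is essentially \cite[Lemma~6]{ACFFHM}; we prove it in the form we need.

\begin{lem}\label{lem:basic}
Let $P=P_1\times_z P_2$ be a glued product of order $k$.
\begin{enumerate}
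\item $P=\{(\xi_1,\xi_2)\in P_1\times P_2\mid z(\xi_1)=z(\xi_2)\}$, and the vertices of $P$ are the pairs of vertices with the same label.
\item $L_1+L_2=L(P)$ and $L_1\cap L_2=A$. Hence $\dim P=\dim P_1+\dim P_2-k+1$, and the product is proper if and only if both factors have dimension at least $k$.
\item Assume the product is proper. Every facet function of $P$ lies in $L_1$ or $L_2$, and if it lies in $L_i$ then it is a facet function of $P_i$. Every facet function of $P_i$ is a facet function of $P$ or a multiple of some $z_j$. If $z_j$ is a facet function of both factors, then it is a facet function of $P$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $z(\xi_1)=z(\xi_2)=\lambda$. Grouping vertices by class, write $\xi_i=\sum_j\lambda_j\xi_{ij}$, where $\xi_{ij}$ is in the convex hull of class $j$ of $P_i$. Each $(\xi_{1j},\xi_{2j})$ lies in $P$, hence so does $(\xi_1,\xi_2)$. The other inclusion is clear. The pairs that define $P$ are vertices of $P_1\times P_2$, hence of $P$.

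(ii) The first equality is clear. Each class of $P$ is the Cartesian product of a class of $P_1$ and a class of $P_2$. So a function in $L_1\cap L_2$ is constant on it.

(iii) The facet functions of $P$ are the generators of the extreme rays of the cone $L_+(P)$ of nonnegative affine functions. We have $L_+(P_i)=L_+(P)\cap L_i$. By (i) and Farkas' lemma, $L_+(P)=L_+(P_1)+L_+(P_2)$. This proves the first claim.

Now let $f$ be a facet function of $P_1$, say. Suppose $f=(g_1+g_2)+(g_1'+g_2')$ with $g_i,g_i'\in L_+(P_i)$. Then $g_2+g_2'\in L_1\cap L_2=A$, so $g_1$, $g_1'$ and $g_2+g_2'$ are multiples of $f$. If $f\notin A$, then $g_2=g_2'=0$. If $f$ is also a facet function of $P_2$, then $g_2$ and $g_2'$ are multiples of $f$. In both cases $f$ is extreme in $L_+(P)$. Finally, if $f\in A$, then $f$ is a nonnegative combination of the $z_j$, hence a multiple of one of them.
\end{proof}

We say that a polytope $P=\{v\in\R^m_+\mid Bv=c\}$ is in \emph{standard form} if its vertices are $0/1$ and its coordinates define $m$ distinct facets. Its vertices are then the columns of its non-redundant slack matrix. Every facet is defined by some coordinate. So a $0/1$ polytope of this form with $m\geq2$ is in standard form provided that
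\begin{equation}\label{eq:sep}
\text{for all distinct coordinates $r,r'$, some vertex has $r=0$ and $r'=1$.}
\end{equation}

Suppose that a polytope in standard form is a proper simplicial glued product. By Lemma~\ref{lem:basic}(iii), the special functions are coordinates, which we call \emph{special}. No two special coordinates equal $1$ at the same vertex. The following lemma is our tool for finding all such products.

\begin{lem}\label{lem:coord}
Let $P$ be in standard form and a proper simplicial glued product of $P_1$ and $P_2$. Let $R$ be the set of coordinates that do not lie in $L_1$.
\begin{enumerate}
\item $R\subseteq L_2$, and $R$ is a non-empty proper subset of the non-special coordinates. The factor $P_1$ is the projection of $P$ that forgets $R$.
\item If $v,v'$ are vertices in the same class, then the point that agrees with $v'$ on $R$ and with $v$ elsewhere is a vertex.
\item If a linear combination of coordinates is constant on $P$, then its \emph{$R$-part}, the sum of its terms in $R$, is constant on each class.
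\item If all coordinates in $R$ vanish at some vertex, then they vanish on its whole class.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:basic}(iii), $R\subseteq L_2$, and $L_1$ is spanned by the constants and the coordinates outside $R$. Since $A\subsetneq L_1\subsetneq L(P)$, we get (i). The point in (ii) is the pair formed by the image of $v$ in $P_1$ and the image of $v'$ in $P_2$. The $R$-part in (iii) lies in $L_1\cap L_2=A$. For (iv), let $R$ vanish at $v'$, and let $v$ be in the same class. The vertex given by (ii) is coordinatewise at most $v$. As $P$ is bounded, it equals $v$.
\end{proof}

For instance, simplices are $k$-irreducible for all $k$. Indeed, the non-special unit vectors of the standard simplex all lie in class $0$, so (i) and (iv) contradict each other.

We will build polytopes by the following operation.

\begin{obs}\label{obs:attach}
Let $\alpha,\beta\geq 2$ and $\dim P>\alpha$. Let $z$ be a labelling of $P$ of order $\alpha+1$ such that $z_1,\dots,z_\alpha$ are facet functions. Then
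\[
\{(\xi,u)\in P\times\R^\beta_+\mid u_1+\dots+u_\beta=z_1(\xi)+\dots+z_\alpha(\xi)\}
\]
has an $(\alpha+1)$-factorization whose leaves are $P$ and two simplices of dimensions $\alpha$ and $\beta$.
\end{obs}

\begin{proof}
Let $W:=\{(t,u)\in\R_+^\alpha\times\R_+^\beta\mid \sum_i t_i=\sum_j u_j\leq 1\}$. This is a proper simplicial glued product of order $2$ of the two simplices, with special function $1-\sum_i t_i$. By Lemma~\ref{lem:basic}(iii), each $t_i$ is a facet function of $W$. Now glue $P$ and $W$ along $z_i=t_i$ for $i\in[\alpha]$.
\end{proof}

We say that the variables $u$ are \emph{attached to} $z_1,\dots,z_\alpha$.

A \emph{network} is an acyclic digraph $D$ with at least two arcs, a source $0$, a sink $\infty$, and \emph{inner nodes} $1,\dots,M$ numbered in topological order, such that each inner node has in-degree and out-degree at least $2$. Parallel arcs are allowed. Unless other ends are specified, a \emph{path} goes from $0$ to $\infty$. The \emph{flow polytope} $F(D)$ consists of the nonnegative unit flows $x$ from $0$ to $\infty$. Its vertices are the paths, and its dimension is $|E(D)|-M-1$. By the degree condition, any arc extends to a path that avoids any other given arc. So $F(D)$ is in standard form, by~\eqref{eq:sep}.

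Let $D^j$ be the network obtained by deleting the arcs that leave $j+1,\dots,M$ and identifying these nodes with $\infty$. Then $F(D^0)$ is a simplex and $D^M=D$. If $D$ has an arc from $0$ to $\infty$, then $F(D^j)$ arises from $F(D^{j-1})$ by attaching the arcs that leave $j$ to the arcs that enter $j$.

\section{Uniqueness of factorizations}\label{sec:unique}

\subsection{$1$-products and $2$-products}

As for clique cut-sets~\cite{Lei}, the point is to show that no product can cut through an irreducible factor. We need a converse to Lemma~\ref{lem:basic}.

\begin{lem}\label{lem:converse}
Let $\dim P\geq 1$, and let $z$ be a labelling of $P$ with span $A$. Let $U_1,U_2$ be subspaces of $L(P)$ with $U_1\cap U_2=A$, such that every facet function lies in one of them. Then $P=P_1\times_zP_2$ with $L(P_i)=U_i$.
\end{lem}

\begin{proof}
Identify $P$ with the set of linear functionals on $L(P)$ that take the value $1$ on the constant function $1$ and are nonnegative on all facet functions. Let $P_i$ be the set of their restrictions to $U_i$. Each vertex of $P_i$ is the image of a vertex of $P$, so $z$ is a labelling of $P_i$. Two points of $P_1$ and $P_2$ that agree on $A$ extend to a unique functional on $U_1+U_2=L(P)$, and this functional lies in $P$. We conclude by Lemma~\ref{lem:basic}(i).
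\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
For each node $N$ of a $k$-factorization of $P$, view $L(N)$ as a subspace of $L(P)$. This subspace determines $N$. Lemma~\ref{lem:basic}(iii) and induction give two facts.
\begin{enumerate}[(a)]
\item A facet function of $P$ that lies in $L(N)$ is a facet function of $N$.
\item Each facet function of $N$ equals $\lambda f+\mu$ for a facet function $f$ of $P$ and reals $\lambda\neq0$, $\mu$.
\end{enumerate}
Fact (b) uses $k\leq 2$: the only facet function that a product can create is $z_0=1-z_1$.

Consider two complete $k$-factorizations. Let $Q$ be a leaf of the first with $\dim Q\geq 2$. Let $N=N_1\times_z N_2$ be an internal node of the second with $L(Q)\subseteq L(N)$, and put $U_i:=L(Q)\cap L(N_i)$. By (a), (b) and Lemma~\ref{lem:basic}(iii), each facet function of $Q$ lies in $U_1$ or $U_2$.

The space $U_1\cap U_2=L(Q)\cap A$ either consists of the constants, or is spanned by $z_0$ and $z_1$. In the second case, by (b), it contains a facet function of $P$. This function is a multiple of $z_0$ or $z_1$, and by (a) it is a facet function of $Q$. In both cases, Lemma~\ref{lem:converse} writes $Q$ as a glued product of order at most $k$. If this product were proper, it would be simplicial by Lemma~\ref{lem:basic}(iii), after exchanging $z_0$ and $z_1$ if needed. Since $Q$ is irreducible, $L(Q)\subseteq L(N_i)$ for some $i$.

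Descending from the root, we get $L(Q)\subseteq L(Q')$ for a leaf $Q'$ of the second factorization. Likewise $L(Q')\subseteq L(Q'')$ for a leaf $Q''$ of the first. By Lemma~\ref{lem:basic}(ii), the spaces of two distinct leaves of one factorization meet in dimension at most $2$. As $\dim L(Q)\geq 3$, we get $Q''=Q$ and $L(Q)=L(Q')$. For the same reason, $Q\mapsto Q'$ is a bijection between the leaves of dimension at least $2$.

Finally, every factorization can be completed without increasing its width.
\end{proof}

\subsection{$k$-products for $k\geq 3$}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $M\geq 2$. Define a network $D$ as follows. For $j\in[M]$, there is a \emph{spine} arc $c_j$ from $j-1$ to $j$, and there are $k-2$ further arcs from $\max\{0,j-2\}$ to $j$. From each of $0,\dots,M$ there are $k$ arcs to $\infty$. Let
\[
P:=\{(x,p,p',u,u')\in F(D)\times\R^4_+\mid p+p'=x_{c_M},\ u+u'=1-x_{c_M}\},
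\]
and let $\Delta$ be the tetrahedron $\{(p,p',u,u')\in\R^4_+\mid p+p'+u+u'=1\}$.

For the first factorization, start from the simplex $F(D^0)$, of dimension $3k-4$. Inner nodes have in-degree $k-1$ and out-degree at most $2k-1\leq 3k-4$. So Observation~\ref{obs:attach} gives a $k$-factorization of $F(D)$ into simplices of dimension at most $3k-4$. Next, glue the triangle $\{(t,u,u')\in\R^3_+\mid t+u+u'=1\}$ to $F(D)$, with special function $t=x_{c_M}$. By Lemma~\ref{lem:basic}(iii), $u$ and $u'$ are facet functions of the result. Gluing $\Delta$ with special functions $u,u'$ gives $P$. In particular the vertices of $P$ are $0/1$, so $P$ is $2$-level. Its dimension $d$ grows with $M$.

For the second factorization, let $D'$ be obtained from $D$ by replacing $c_M$ with two parallel spine arcs, which carry the flows $p$ and $p'$. Then $P$ is the proper simplicial glued product of $F(D')$ and $\Delta$ with special functions $p,p'$, and $\dim F(D')=d-1$. It remains to show that $F(D')$ is $k$-irreducible.

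Suppose not, and let $R$ be as in Lemma~\ref{lem:coord}. At most $k-1$ arcs are special, so each $i\in\{0,\dots,M\}$ has a non-special arc $o_i$ to $\infty$. Let $a=(i,j)$ be a non-special arc with $j\neq\infty$. Take two paths that agree up to $i$, and then end with $o_i$ and with $a,o_j$ respectively. They lie in the same class. By Lemma~\ref{lem:coord}(ii), $R$ contains all or none of $o_i,a,o_j$. In the same way, a non-special arc from $i$ to $\infty$ is in $R$ if and only if $o_i$ is.

We claim that the non-special arcs between $0,\dots,M$ form a connected undirected graph on these nodes. This is clear if no spine arc is special. Otherwise all special spine arcs enter the same node $j$, because no path has two special arcs. So it suffices to find a non-special arc from $\{0,\dots,j-1\}$ to $\{j,\dots,M\}$. There are $2k-3\geq k$ arcs between these sets if $j<M$, and $k$ if $j=M$. This proves the claim.

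Hence $R$ contains all or none of the non-special arcs, contradicting Lemma~\ref{lem:coord}(i).
\end{proof}

\section{Hardness of finding good factorizations}\label{sec:hard}

Throughout this section, $k\geq 4$ and $\varepsilon$ are fixed. We reduce from the following problem.

\begin{thm}[Tovey~\cite{Tov}]\label{thm:sat}
Satisfiability is NP-complete for CNF formulas in which each clause involves exactly three distinct variables and each variable occurs in at most four clauses.
\end{thm}

\subsection{A high-level view of the reduction}

Each literal $\ell$ is represented by a block of $k$ parallel arcs in a network. A product can merge arcs of a block, and this cannot be undone. Each clause is represented by a family of sets of arcs, with two variables attached to each set. These variables can all be split off only if, for some literal $\ell$ of the clause, there is a moment at which arcs of $\neg\ell$ have been merged while those of $\ell$ have not. Truth values are thus encoded by the order of two events, a familiar device in hardness proofs for ordering problems (see, e.g.,~\cite{Pap}).

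Nearly all of the dimension comes from a long path in the network. It can be dismantled node by node, but only after all clauses have been dealt with. The main work is to show that there are no products other than the intended ones.

\subsection{Basic definitions}

An arc from $0$ to $\infty$ is \emph{direct}. For a set $U$ of arcs, let $x(U):=\sum_{a\in U}x_a$. Consider a network $D$, a partition $\calG$ of the arcs leaving $0$ into \emph{groups}, and a family $\calT$ of sets of arcs entering $\infty$, each of size at least $2$. We assume that there are at least three \emph{idle} arcs. These are direct arcs that form a group by themselves and lie in no member of $\calT$. Let $P(D,\calG,\calT)$ be the set of nonnegative solutions of
\begin{equation}\label{eq:system}
\begin{gathered}
x\in F(D),\qquad \sum_{g\in\calG}y_g=1,\\
x(g)+y_g+s_g=1\quad (g\in\calG),\qquad u_T+\bar u_T=x(T)\quad(T\in\calT).
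\end{gathered}
\end{equation}
We call $y_g,s_g$ the \emph{group variables}, and $x_a,u_T,\bar u_T$ the \emph{path variables}.

\begin{lem}\label{lem:model}
The polytope $P(D,\calG,\calT)$ is in standard form and has dimension $\dim F(D)+|\calG|-1+|\calT|$. Its vertices are obtained by choosing a path, setting $y_g=1$ for one group $g$ in which the path does not start, and setting one of $u_T,\bar u_T$ to $1$ for each $T$ that contains the last arc of the path.
\end{lem}

\begin{proof}
The assignment polytope $Q_N$ has dimension $2N-2$. Its vertices are $0/1$, since it is a face of the matching polytope of $K_{2,N}$. Glue $Q_{|\calG|}$ to $F(D)$ along the labelling $(x(g))_{g\in\calG}$. Then, for each $T$, glue the triangle $\{(u_T,\bar u_T)\in\R^2_+\mid u_T+\bar u_T\leq 1\}$ along $u_T+\bar u_T=x(T)$. These products need not be simplicial, but Lemma~\ref{lem:basic}(i) and (ii) apply. They give the vertices and the dimension.

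We check~\eqref{eq:sep}. Suppose first that $r,r'$ are path variables. If $r\in\{u_T,\bar u_T\}$, take a vertex with $r'=1$, and exchange the values of $u_T$ and $\bar u_T$ if $r=1$. If $r=x_a$, take a path that avoids $a$ and uses an arc $a'\neq a$, where $r'=x_{a'}$, or $a'\in T$ in case $r'\in\{u_T,\bar u_T\}$.

If $r$ is a path variable and $r'\in\{y_g,s_g\}$, use an idle arc $a\notin g$ with $x_a\neq r$, and choose $y$ so that $r'=1$.

Finally, let $r\in\{y_g,s_g\}$. If $r'$ is a path variable, take a vertex with $r'=1$ and change $y$ so that $r=0$. If $r'$ is the other group variable of $g$, any vertex with $r'=1$ will do. If $r'$ is a group variable of another group, start the path in $g$ and choose $y$ so that $r'=1$.
\end{proof}

Now let $\varphi$ be a formula as in Theorem~\ref{thm:sat}. We introduce the following arcs into $\infty$:
\begin{itemize}
\item for each literal $\ell$, a \emph{block} $B_\ell=\{p_{\ell,1},\dots,p_{\ell,k}\}$ of direct arcs;
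\item for each clause $C$, direct arcs $w_{C,1},\dots,w_{C,k^2}$, called \emph{private}, and a \emph{marker} arc $a_C$;
\item $k$ idle arcs.
\end{itemize}
For a clause $C$ and a literal $\ell\in C$, let $\sigma(C,\ell)$ be the following sequence of arcs. It starts with $a_C$. Then come the four blocks of the other two variables of $C$, one block after the other. It ends with
\[
w_{C,1},\dots,w_{C,k},\ p_{\ell,1},\ w_{C,k+1},\dots,w_{C,2k},\ p_{\ell,2},\ \dots,\ w_{C,k^2-k+1},\dots,w_{C,k^2},\ p_{\ell,k}.
\]
Let $J_C$ consist of $a_C$, the private arcs of $C$, and the six blocks of the variables of $C$. Thus $\sigma(C,\ell)$ lists $J_C\setminus B_{\neg\ell}$. The \emph{sets of $C$} are $J_C$ and all initial segments of length at least $2$ of the three sequences $\sigma(C,\ell)$. Let $\calT_0$ be the family of the sets of all clauses. Each set of $C$ contains a direct arc and $a_C$, and no other marker. A set is \emph{heavy} if it contains at least $k$ private arcs.

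Let $b$ be the number of arcs introduced so far plus $|\calT_0|$. Let $q:=\lceil 2/\varepsilon\rceil$ and $M:=b^q$. The network $D$ has inner nodes $1,\dots,M$, and all markers leave node $M$. For each $j\in[M]$ we add
\[
\text{a \emph{spine} arc } c_j=(j-1,j),\qquad \text{a \emph{shortcut} } (\lfloor j/b\rfloor,j),\qquad \text{an \emph{exit} } o_j=(j,\infty).
\]
Each block is a group, and every other arc leaving $0$ is a group by itself. We let $P_\varphi:=P(D,\calG,\calT_0)$ and $d:=\dim P_\varphi$. Since $|\calG|\leq 2b$, Lemma~\ref{lem:model} gives
\begin{equation}\label{eq:dim}
2M\leq d\leq 2M+3b,\qquad\text{and hence}\qquad d^\varepsilon\geq b^2\geq 4b.
\end{equation}

\begin{obs}\label{obs:size}
The non-redundant slack matrix of $P_\varphi$ can be computed in time polynomial in the size of $\varphi$.
\end{obs}

\begin{proof}
The $t$-th shortcut on a path ends at a node $j\geq b^{t-1}$, so a path has at most $q+1$ shortcuts. A path is determined by its shortcuts and its last arc. Hence there are at most $(M+1)^{q+1}|E(D)|$ paths. Each arc lies in sets of at most four clauses, so in $O(k^2)$ sets. Each path therefore gives at most $|\calG|\cdot 2^{O(k^2)}$ vertices, which we can list by Lemma~\ref{lem:model}.
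\end{proof}

A \emph{state} is a pair $(\Pi,\calT)$, where $\Pi$ partitions each block into \emph{parts}, $\calT\subseteq\calT_0$, and each $T\in\calT$ contains every part that it meets. Let $D_\Pi$ be obtained from $D$ by merging each part into a single arc. We regard groups and members of $\calT$ as sets of arcs of $D_\Pi$, and put $P(\Pi,\calT):=P(D_\Pi,\calG,\calT)$. This polytope has dimension at least $2M$. A block is \emph{intact} if all its parts are singletons.

\subsection{Satisfiable formulas}

\begin{lem}\label{lem:yes}
If $\varphi$ is satisfiable, then $P_\varphi$ has a $4$-factorization of width at most $4b$ whose leaves are simplices and one assignment polytope.
\end{lem}

\begin{proof}
We build $P_\varphi$ in four stages. Lemma~\ref{lem:model} applies to the polytope obtained after each step, so all its variables are facet functions.

Let $\Pi$ have one part per block. Then $P(D_\Pi^0,\calG,\emptyset)=Q_{|\calG|}$ has dimension at most $4b$. For $j=1,\dots,M$, attach the at most $b+2$ arcs that leave $j$ to the two arcs that enter $j$. This gives $P(\Pi,\emptyset)$.

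Second, fix a satisfying assignment, and \emph{split} the block $g$ of each true literal into its $k$ arcs. This is a glued product with the simplex $\{(y_g,s_g,(x_a)_{a\in g})\geq 0\mid y_g+s_g+x(g)=1\}$, which has dimension $k+1\leq b$. The special functions are $y_g$ and $s_g$, so the order is $3$.

Third, for each clause $C$, pick a true literal $\ell\in C$. Consider the initial segments of $\sigma(C,\ell)$ of length at least $2$ that contain every current part they meet, in increasing order, followed by $J_C$. In the current network, the first of these sets has two arcs, and we attach its variables to them. Every later set has the form $T=T'\cup\{a\}$, where $T'$ is the previous set and $a$ is a single arc. For $T=J_C$, this holds because $B_{\neg\ell}$ has not been split. We attach $u_T,\bar u_T$ to $u_{T'},\bar u_{T'},x_a$, which is a product of order $4$.

Fourth, split the remaining blocks, and add the missing initial segments by increasing length, as in the third stage. The result is $P_\varphi$, and the claim follows from Observation~\ref{obs:attach}.
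\end{proof}

\subsection{The products of a state}

We say that a variable \emph{forces} a property if every vertex at which the variable equals $1$ has that property.

\begin{obs}\label{obs:force}
Let $r$ be a path variable of $P(\Pi,\calT)$.
\begin{enumerate}
\item If $r$ forces the path to start in the group $g$, then $r=x_a$ with $a\in g$.
\item If $r$ forces the path to visit the inner node $j$, then $r=x_a$ with $a$ incident to $j$.
\item If $r$ forces the path to end in $T\in\calT$, then $r=x_a$ with $a\in T$, or $r\in\{u_{T'},\bar u_{T'}\}$ with $T'\subseteq T$.
\end{enumerate}
\end{obs}

\begin{proof}
(i) The two arcs from $0$ to $1$ lie in different groups, every inner node can be reached from $1$, and every member of $\calT$ contains a marker.

(ii) Node $1$ can be reached directly from $0$, and each inner node $i\geq 2$ has two distinct in-neighbours. By induction, each inner node $i\neq j$ can be reached while avoiding $j$. Using exits, every arc not incident to $j$ lies on a path that avoids $j$. Moreover, every member of $\calT$ contains a direct arc.

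(iii) An arc that does not enter $\infty$ can be followed by an exit, and $T$ contains no exit. The other cases are immediate.
\end{proof}

We now prove the central lemma of the reduction.

\begin{lem}\label{lem:key}
Let $(\Pi,\calT)$ be a state such that $\calT$ contains a heavy set. Suppose that $P(\Pi,\calT)$ is a proper simplicial glued product of order at most $k$. Then one of the factors is $P(\Pi',\calT')$ for a state $(\Pi',\calT')$ of one of the following two kinds.
\begin{enumerate}[\normalfont(a)]
\item $\calT'=\calT$, and $\Pi'$ is coarser than $\Pi$.
\item $\Pi'=\Pi$ and $\calT'\subsetneq\calT$, and each heavy $T\in\calT\setminus\calT'$ is the union of a member of $\calT'$ and at most $k-2$ arcs of $D_\Pi$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $K$ be the set of special variables, so that $|K|\leq k-1$. Let $R$ be as in Lemma~\ref{lem:coord}. We identify an arc with its variable.

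By Lemma~\ref{lem:model} and Observation~\ref{obs:force}(i), $s_g$ can equal $1$ together with any variable other than $y_g$ and the arcs of $g$. Similarly, $y_g$ can equal $1$ together with any variable other than $s_g$, the arcs of $g$, and the other $y$-variables. So one of the following holds:
\begin{enumerate}[(1)]
\item $K$ consists of $y$-variables;
\item $K\subseteq\{y_{g^*},s_{g^*}\}\cup g^*$ for some group $g^*$;
\item $K$ consists of path variables.
\end{enumerate}

\smallskip
\noindent\emph{Step 1: we may assume that $R$ contains no group variable.}
Call a group $g$ \emph{free} if $y_g,s_g\notin K$. There are at least two free groups. Given free groups $g\neq g'$, take two vertices that differ exactly in $y_g,s_g,y_{g'},s_{g'}$. They lie in the same class. By Lemma~\ref{lem:coord}(ii) and~\eqref{eq:system}, $R$ contains all or none of these four variables. Since $R\subseteq L_2$, after exchanging the factors if needed, the group variables of all free groups lie in $L_1$.

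In case (3) all groups are free. In case (2), the equations $\sum_g y_g=1$ and $\sum_g s_g=|\calG|-2$ show that $y_{g^*},s_{g^*}\in L_1$. In case (1), every $y$-variable lies in $L_1$. Let $\calG_R:=\{g\mid s_g\in R\}$, a proper subset of $\calG$. By Lemma~\ref{lem:coord}(iii), the value of $\sum_{g\in\calG_R}s_g$ at a vertex depends only on $y$. Hence the same holds for $\sum_{g\in\calG_R}x(g)$. But any two paths extend to vertices with the same $y$. So $\calG_R=\emptyset$.

This completes Step 1. As a consequence, $x(g)\in L_1$ for every group $g$. In particular, $R$ vanishes at every vertex whose path is an idle arc.

\smallskip
\noindent\emph{Step 2: cases (1) and (2).}
In case (1), let $g^*$ be the group of an idle arc. Consider a vertex whose path does not start in $g^*$. It is in the same class as a vertex with the same $y$ whose path is an idle arc outside $g^*$. By Lemma~\ref{lem:coord}(iv), $R$ vanishes at it. Thus every variable in $R$ forces the path to start in $g^*$, and $R\subseteq g^*$ by Observation~\ref{obs:force}(i). Since $R\neq\emptyset$ and $x(g^*)\in L_1$, we have $|R|\geq 2$. So $g^*$ is a block and we are in case (2).

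All vertices whose path is an arc of $R$ lie in class $0$. For $T\in\calT$, the function $x(T\cap R)$ is constant on this class, by Lemma~\ref{lem:coord}(iii). So $T$ contains $R$ or is disjoint from it. Therefore forgetting $R$ amounts to merging the arcs of $R$, and we have outcome (a).

\smallskip
From now on we are in case (3). Some idle arc is not special, so by Lemma~\ref{lem:coord}(iv),
\begin{equation}\label{eq:zero}
\text{$R$ vanishes on class $0$.}
\end{equation}
With Lemma~\ref{lem:coord}(iii), this shows that if the $R$-part of an equation is $0/1$-valued on the vertices, then it is a sum of distinct special variables.

\smallskip
\noindent\emph{Step 3: $R$ contains no arc.}
For a group $g$, the function $x(g\cap R)$ is a sum of special variables. By Observation~\ref{obs:force}(i), each summand is an arc of $g$, hence of $g\cap R$. As $K\cap R=\emptyset$, we get $g\cap R=\emptyset$.

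Suppose that $R$ contains an arc leaving an inner node $j$, and take $j$ minimum. Let $U$ be the set of arcs of $R$ that leave $j$. By flow conservation at $j$, the function $x(U)$ is a sum of special variables. One of the summands equals $1$ at a vertex whose path follows the spine up to $j$ and continues in $U$. By Observation~\ref{obs:force}(ii), this summand is an arc of that path incident to $j$. It is not in $R$, so it is $c_j$. Thus $c_j\in K$ and $x_{c_j}\leq x(U)$. The inequality implies that $o_j\in R$.

Let $T\in\calT$ be heavy, and let $C$ be its clause. Let $v$ be a vertex with path $c_1,\dots,c_M,a_C$ and $u_T=1$. Let $v'$ be a vertex with path $c_1,\dots,c_j,o_j$. As $c_j\in K$, they lie in the same class. The vertex given by Lemma~\ref{lem:coord}(ii) uses $o_j$, so it has $u_T=0$. It agrees with $v$ outside $R$, hence $u_T\in R$.

Since $T$ is heavy, it contains a private arc $w\notin K$. Take a vertex with path $w$ and $u_T=1$. Apart from $x_w$, its nonzero path variables belong to sets of $C$. These sets contain $a_C$, so each such variable can equal $1$ together with $x_{c_j}$, and is not special. The vertex is therefore in class $0$. As $u_T\in R$, this contradicts~\eqref{eq:zero}.

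\smallskip
\noindent\emph{Step 4: outcome (b).}
By Step 3, $x(T)\in L_1$ for all $T\in\calT$. So $u_T\in R$ if and only if $\bar u_T\in R$. Hence $P_1=P(\Pi,\calT')$, where $\calT':=\{T\in\calT\mid u_T\notin R\}$.

Let $T\in\calT\setminus\calT'$ be heavy. Then $x(T)=u_T+\bar u_T$ is a sum of at most $k-1$ special variables. By Observation~\ref{obs:force}(iii), each summand is an arc of $T$, or a variable of a set $T'\subseteq T$. Such a set is in $\calT'$, because $K\cap R=\emptyset$. Evaluating at a path that ends in a given arc of $T$, we see that these arcs and sets cover $T$. At least one set occurs, because $T$ has at least $k$ arcs. Two different sets cannot occur: both would contain the marker of $T$, so two special variables could equal $1$ together. This gives (b).
\end{proof}

\subsection{Concluding the proof}

\begin{lem}\label{lem:no}
If $\varphi$ is unsatisfiable, then every $k$-factorization of $P_\varphi$ has a leaf of the form $P(\Pi,\calT)$ for some state $(\Pi,\calT)$.
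\end{lem}

\begin{proof}
Suppose that some $k$-factorization has no such leaf. Starting at the root and applying Lemma~\ref{lem:key} repeatedly, we get a sequence of states $(\Pi_0,\calT_0),(\Pi_1,\calT_1),\dots$ that ends with a state without heavy sets. Along the sequence, the partitions only get coarser and the families only get smaller.

Call a literal $\ell$ \emph{good} if, in some $\Pi_t$, the block $B_\ell$ is intact and $B_{\neg\ell}$ is not. A block never becomes intact again, so $\ell$ and $\neg\ell$ are not both good. We show that every clause $C$ contains a good literal, which contradicts the hypothesis.

The set $T_0:=J_C$ is heavy, so $T_0\in\calT_t\setminus\calT_{t+1}$ for some $t$. We define sets $T_0\supsetneq T_1\supsetneq\dots\supsetneq T_n$ in $\calT_t$ as follows. If $T_i$ is heavy, then it is removed at step $t$ or later, and we let $T_{i+1}$ be the set given by Lemma~\ref{lem:key}(b) at that step. We stop at the first set $T_n$ that is not heavy. Let $m_i$ be the number of private arcs in $T_i$. Then
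\[
m_0=k^2,\qquad 0\leq m_i-m_{i+1}\leq k-2,\qquad 2\leq m_n<k.
\]

As $T_1\subsetneq J_C$, the set $T_1$ is an initial segment of $\sigma(C,\ell)$ for some $\ell\in C$. So $T_1$ is disjoint from $B_{\neg\ell}$. Since $J_C$ is the union of $T_1$ and at most $k-2$ arcs of $D_{\Pi_t}$, the block $B_{\neg\ell}$ is not intact in $\Pi_t$.

In the other two sequences of $C$, the block $B_{\neg\ell}$ precedes all private arcs. The sets $T_1,\dots,T_n$ avoid $B_{\neg\ell}$ and contain private arcs, so they are all initial segments of $\sigma(C,\ell)$. Let $h\in[k-1]$. The sequence $(m_i)$ cannot skip $k-1$ consecutive values, so $hk<m_i<(h+1)k$ for some $i\geq 1$. For this $i$ we have
\[
T_i\cap B_\ell=\{p_{\ell,1},\dots,p_{\ell,h}\}.
\]
Each member of $\calT_t$ contains every part of $\Pi_t$ that it meets. As $h$ was arbitrary, $B_\ell$ is intact in $\Pi_t$. Thus $\ell$ is good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
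Given $\varphi$, we compute the $0/1$ slack matrix of $P_\varphi$ by Observation~\ref{obs:size}. If $\varphi$ is satisfiable, then Lemma~\ref{lem:yes} and~\eqref{eq:dim} give $\wid_4(P_\varphi)\leq 4b\leq d^\varepsilon$. Otherwise, Lemma~\ref{lem:no} and~\eqref{eq:dim} give $\wid_k(P_\varphi)\geq 2M\geq d-3b\geq d-d^\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
We use the same reduction. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, it suffices to check that $P(\Pi,\calT)$ is neither a simplex nor an assignment polytope. In those polytopes, by symmetry, all vertices lie on the same number of facets. In $P(\Pi,\calT)$, a vertex whose path is an idle arc has $|\calG|$ nonzero coordinates, while a vertex with path $c_1,o_1$ has $|\calG|+1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACFFHM} M.~Aprile, M.~Conforti, Y.~Faenza, S.~Fiorini, T.~Huynh, and M.~Macchia. Slack matrices, $k$-products, and $2$-level polytopes. arXiv:2106.12829, 2021.

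\bibitem{CE} W.~H. Cunningham and J.~Edmonds. A combinatorial decomposition theory. \emph{Canadian Journal of Mathematics} 32 (1980).

\bibitem{Die} R.~Diestel. Simplicial tree-decompositions of infinite graphs III: The uniqueness of prime decompositions. \emph{Journal of Combinatorial Theory, Series B} 50 (1990).

\bibitem{GL} S.~Gao and A.~G.~B. Lauder. Decomposition of polytopes and polynomials. \emph{Discrete \& Computational Geometry} 26 (2001). arXiv:math/0012099.

\bibitem{GH} I.~Gleason and I.~Hubard. Products of abstract polytopes. arXiv:1603.03585, 2016.

\bibitem{KKT} P.~Kolman, M.~Kouteck\'y, and H.~R. Tiwary. Extension complexity, MSO logic, and treewidth. arXiv:1507.04907, 2015.

\bibitem{Lei} H.-G. Leimer. Optimal decomposition by clique separators. \emph{Discrete Mathematics} 113 (1993).

\bibitem{Mar} F.~Margot. \emph{Composition de polytopes combinatoires: une approche par projection}. PhD thesis, \'Ecole Polytechnique F\'ed\'erale de Lausanne, 1994.

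\bibitem{Pap} C.~H. Papadimitriou. The serializability of concurrent database updates. \emph{Journal of the ACM} 26 (1979).

\bibitem{Sul} S.~Sullivant. Toric fiber products. \emph{Journal of Algebra} 316 (2007). arXiv:math/0602052.

\bibitem{Tar} R.~E. Tarjan. Decomposition by clique separators. \emph{Discrete Mathematics} 55 (1985).

\bibitem{Tov} C.~A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics} 8 (1984).

\end{thebibliography}

\end{document}
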